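# One coefficient per state: PPO-Clip as an analytic KL penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Colletti and Holzinger (2026) showed that the gradient of PPO-Clip is the gradient of a Kullback–Leibler surrogate with one coefficient per sample. Their coefficient can be negative, must be detached, and multiplies a sampled log-probability instead of a divergence. We first make the coefficient non-negative and extend the identity to the clip boundary. We then show that, for Gaussian policies with fixed covariance, averaging over actions leaves one non-negative closed-form coefficient per state on the analytic KL divergence.

When the advantage is affine in the action, with arbitrary independent noise, this identity is exact and follows from an identity between the objectives, so nothing is detached. For curved advantages we prove a sharp, dimension-free error bound. Learning the variances adds an error of optimal order $d^{-1/2}$ for updates spread over $d$ action coordinates. Finally, among exponential families with at least two parameters, the exact identity characterises the fixed-covariance Gaussians.

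## 1 Introduction

Proximal Policy Optimization (Schulman et al., 2017) restrains a policy update either by clipping the importance ratio or by subtracting a multiple of the KL divergence. Colletti and Holzinger (2026) connected the two. They proved that the clipped gradient is recovered when each sample receives its own penalty coefficient, and they attribute the difference between the algorithms to this per-sample freedom.

Other work relates the clip to a penalty without identifying it with the KL divergence. It is a hinge loss (Huang et al., 2024) and a mirror-learning drift (Kuba et al., 2022). Su et al. (2026) bound its effect on the gradient in terms of a KL budget. For fixed-covariance Gaussians and bounded advantages, Wang et al. (2026, Lemma 3) bound the gap between the clipped and unclipped objectives by a multiple of $(e^{2\,\mathrm{KL}}-1)/\epsilon$. Ping et al. (2026) observe that the Gaussian ratio is a noisy proxy for the divergence, and replace the clip by a divergence constraint. To our knowledge, no identity between the clip and the analytic KL divergence was known.

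We prove that, at each state of a fixed-covariance Gaussian policy,

$$\nabla L_{\mathrm{CLIP}}=\alpha\,\nabla L_{\mathrm{IS}}-\beta\,\nabla \mathrm{KL}+R,\qquad 0<\alpha\le1,\quad \beta\ge0 .$$

The numbers $\alpha$ and $\beta$ do not depend on the sampled action, and $R$ vanishes for affine advantages. In that case an expected PPO-Clip step at a state is an ordinary PPO-KL step with coefficient $\beta/\alpha$, shortened by the factor $\alpha$.

Section 2 fixes notation. Section 3 strengthens the per-sample identity and proves the per-state one. Section 4 treats learned variances and proves the converse. Sections 5 and 6 discuss scope and open questions.

## 2 Background

### 2.1 The surrogate objective

Fix a state. Let $\pi$ and $\pi'$ be the action distributions under the rollout parameters $\theta$ and the current parameters $\theta'$, and put $w=\pi'(a)/\pi(a)$. The advantage estimate is $\hat A=Q(a,\xi)$, where $\xi$ is independent of $a$ and collects the remaining randomness of the rollout. Its positive and negative parts are $\hat A_\pm\ge0$.

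We write $\mathbb E$ when $a\sim\pi$, and $\mathbb E'$, $\mathbb P'$, $\|\cdot\|_q$ when $a\sim\pi'$. The law of $\xi$ is the same in both cases, and we assume $\|\hat A\|_2<\infty$. The unclipped surrogate is

$$L_{\mathrm{IS}}=\mathbb E[w\hat A]=\mathbb E'[\hat A].$$

Training averages over states drawn from the rollout, whose law does not depend on $\theta'$. Per-state identities therefore pass to any differentiable parametrisation by the chain rule.

We call a function $G(a,\xi)$ *regular* if it is locally Lipschitz in $a\in\mathbb R^d$ and $|G|+|\nabla_aG|\le K(\xi)(1+|a|)^n$ for some $n$ and some square-integrable $K$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 2.2 PPO-Clip

For a clip range $0<\ell<1<u$, usually $\ell=1-\epsilon$ and $u=1+\epsilon$,

$$L_{\mathrm{CLIP}}=\mathbb E\min\{w\hat A,\ \mathrm{clip}(w,\ell,u)\hat A\}=\mathbb E\big[\hat A_+\min(w,u)-\hat A_-\max(w,\ell)\big].$$

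### 2.3 PPO-KL

PPO-KL maximises $L_{\mathrm{IS}}-\beta D$, where $D=\mathrm{KL}(\pi\|\pi')$. We write $\bar D=\mathrm{KL}(\pi'\|\pi)$ for the other direction. The function $k(w)=w-1-\log w$ is a non-negative unbiased estimator of $D$ (Schulman, 2020).

## 3 The per-state KL view of PPO-Clip

### 3.1 Partition of the samples

Following Colletti and Holzinger (2026), call a sample *killed* if $w>u$ and $\hat A>0$, or if $w<\ell$ and $\hat A<0$. Let $\chi$ be the indicator that it is not killed. We say that a sample is on the *edge* if $w=u$ and $\hat A>0$, or if $w=\ell$ and $\hat A<0$.

Their Theorem 1 states that, off the clip boundary, the clipped term has the same gradient as $w\hat A+\beta\log\pi'(a)$ with the detached coefficient $\beta=-(1-\chi)w\hat A$.

### 3.2 Gradient of PPO-Clip

The clipped term is $|\hat A|$-Lipschitz in $w$, with derivative $\chi\hat A$ when $w\notin\{\ell,u\}$. Write $\psi=\nabla\log\pi'$. If $\mathbb P'(w\in\{\ell,u\})=0$, then

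$$\nabla L_{\mathrm{CLIP}}=\mathbb E'[\chi\hat A\,\psi],\qquad \chi\hat A=\hat A_+\mathbf 1_{w\le u}-\hat A_-\mathbf 1_{w\ge \ell}.\tag{1}$$

We use (1) only for exponential families. There the supremum of $|\nabla\pi_{\theta''}|/\pi'$ over $\theta''$ near $\theta'$ lies in $L^2(\mathbb P')$, which justifies differentiating under the expectation.

Now let $\pi=\mathcal N(\mu,\Sigma)$ and $\pi'=\mathcal N(\mu',\Sigma)$ with $\mu'\ne\mu$. Define

$$\delta=\Sigma^{-1/2}(\mu'-\mu),\quad r=|\delta|,\quad e=\delta/r,\quad z=\Sigma^{-1/2}(a-\mu'),\quad t_c=\frac{\log c}{r}-\frac r2 .$$

For these policies we differentiate objectives with respect to $\delta$, so that $\psi=z$. Under $\mathbb P'$ the vector $z$ is standard normal and $\log w=\delta\cdot z+r^2/2$. Thus $\{w=c\}$ is the hyperplane $e\cdot z=t_c$.

For regular $G$, Gaussian integration by parts (Stein, 1981) on a half-space gives

$$\mathbb E'[zG\,\mathbf 1_{e\cdot z<t}]=\mathbb E'[\nabla_zG\,\mathbf 1_{e\cdot z<t}]-e\,\varphi(t)\,\mathbb E'[G\mid e\cdot z=t].$$

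On the opposite half-space the boundary term changes sign. For regular $\hat A$, apply this to the two terms of (1). Almost everywhere $\nabla_z\hat A_\pm=\pm\mathbf 1_{\pm\hat A>0}\nabla_z\hat A$, and $\nabla_z\hat A=0$ on $\{\hat A=0\}$. Hence

$$\nabla L_{\mathrm{CLIP}}=\mathbb E'[\chi\nabla_z\hat A]-e\Big(\varphi(t_u)\,\mathbb E'[\hat A_+\mid w=u]+\varphi(t_\ell)\,\mathbb E'[\hat A_-\mid w=\ell]\Big).\tag{2}$$

### 3.3 Gradient of PPO-KL

For one sample of any policy, with $\beta$ held fixed,

$$\nabla\big[w\hat A-\beta k(w)\big]=\Big(\hat A-\beta\,\frac{w-1}{w}\Big)\nabla w.\tag{3}$$

For the Gaussian policies above, $D=\bar D=r^2/2$, and integration by parts gives

$$\nabla L_{\mathrm{IS}}=\mathbb E'[z\hat A]=\mathbb E'[\nabla_z\hat A],\qquad \nabla D=re.\tag{4}$$

### 3.4 Gradient identities

The sign of the per-sample coefficient and the exclusion of the boundary can both be repaired for an arbitrary policy.

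**Theorem 1 (Non-negative per-sample identity).** *Consider any finite batch whose ratios $w_i>0$ are continuously differentiable in $\theta'$. Let $\lambda_i=1$ for killed samples, let $\lambda_i\in[0,1]$ be arbitrary for edge samples, and put*

$$\beta_i=\lambda_i\,\frac{w_i\hat A_i}{w_i-1}.$$

*For all other samples put $\lambda_i=\beta_i=0$. Then $0\le\beta_i\le|\hat A_i|\max\{\frac u{u-1},\frac \ell{1-\ell}\}$. At every $\theta'$, the gradients of $\sum_i[w_i\hat A_i-\beta_ik(w_i)]$, with the $\beta_i$ held fixed, form exactly the Clarke subdifferential of the clipped batch objective. In the absence of edge samples the two gradients are equal.*

*Proof.* For killed and edge samples, $\hat A_i$ and $w_i-1$ have the same sign. The function $w/|w-1|$ decreases on $[u,\infty)$ and increases on $(0,\ell]$, which gives the bounds.

By (3), sample $i$ contributes $(1-\lambda_i)\hat A_i\nabla w_i$. The permitted values of $(1-\lambda_i)\hat A_i$ are exactly the supergradients of the clipped term, which is concave in $w_i$. For a finite concave function composed with a $C^1$ map, the chain rule for Clarke subdifferentials holds with equality (Clarke, 1983, Theorem 2.3.10). ∎

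Equation (3) shows that a free coefficient per sample can match any slope at any $w\ne1$, so identities of this type use little about the KL divergence. The next theorem has no such freedom: two numbers must match a vector in $\mathbb R^d$.

Call $\hat A$ *affine* if $\hat A=g\cdot\Sigma^{-1/2}(a-\mu)+\xi$, where $g\in\mathbb R^d$ and the real noise $\xi$ has any square-integrable law.

**Theorem 2 (Per-state gradient identity).** *Let $\pi\neq\pi'$ be Gaussians with the same covariance, and let $\hat A$ be regular. Define*

$$\alpha=\mathbb E'[\chi]\in(0,1],\qquad \beta=\frac{\varphi(t_u)\,\mathbb E'[\hat A_+\mid w=u]+\varphi(t_\ell)\,\mathbb E'[\hat A_-\mid w=\ell]}{r}\ \ge0.\tag{5}$$

*Then*

$$\nabla L_{\mathrm{CLIP}}=\alpha\nabla L_{\mathrm{IS}}-\beta\nabla D+R,\qquad R=\mathrm{Cov}'(\chi,\nabla_z\hat A).\tag{6}$$

*(a) If $\hat A$ is affine, then $R=0$.*

*(b) If $\hat A=A(a)+\xi$ and $\nabla_zA$ is $\Lambda$-Lipschitz in $z$, then*

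$$|R|\le\Lambda\,\varphi\big(\Phi^{-1}(\alpha)\big).$$

*For $d\ge2$ this bound is sharp at every level $\alpha\in(0,1)$, even if arbitrary real coefficients are allowed in (6).*

*(c) If $\hat A$ is only square-integrable, let $\tilde A$ be any affine advantage on the same probability space, with coefficients $\tilde\alpha,\tilde\beta$. Then*

$$|\nabla L_{\mathrm{CLIP}}-\tilde\alpha\nabla L_{\mathrm{IS}}+\tilde\beta\nabla D|\le\|\hat A-\tilde A\|_2 .$$

At $\pi'=\pi$ the identity holds with $\alpha=1$, $\beta=0$ and $R=0$.

*Proof.* By (4) and (5), the last term of (2) is $-\beta\nabla D$, and the first is $\alpha\nabla L_{\mathrm{IS}}+R$. Also $\alpha\ge\mathbb P'(\ell<w<u)>0$. This proves (6).

*Part (a).* The vector $\nabla_z\hat A=g$ is constant, so the covariance vanishes.

*Part (b).* We may assume $\alpha<1$. Fix a unit vector $v$, and let $f=v\cdot\nabla_zA$, which is $\Lambda$-Lipschitz. The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) says that a set of Gaussian measure at least $\Phi(t)$ has a closed $h$-neighbourhood of measure at least $\Phi(t+h)$.

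Let $U(t)$ be the $\Phi(t)$-quantile of $f$. Applying the inequality to $\{f\le U(t)\}$ gives $U(t+h)\le U(t)+\Lambda h$. Thus $f$ has the law of $U(Z)$ for a standard normal $Z$, and both $U(t)$ and $\Lambda t-U(t)$ are non-decreasing.

Put $\tau=-\Phi^{-1}(\alpha)$. The integral of $f$ over an event of probability $\alpha$ is at most its integral over its upper $\alpha$-tail. Therefore

$$v\cdot R=\mathrm{Cov}'(\chi,f)\le\mathrm{Cov}(\mathbf 1_{Z>\tau},U(Z))\le\Lambda\,\mathrm{Cov}(\mathbf 1_{Z>\tau},Z)=\Lambda\varphi(\tau).$$

The second inequality holds because two non-decreasing functions of $Z$ have non-negative covariance.

For sharpness, fix $\alpha_0\in(0,1)$. Since $t_u$ takes every real value as $r$ varies, we can choose $\delta=(r,0,\dots,0)$ with $\Phi(t_u)=\alpha_0$. Take $\hat A=\Lambda z_1z_2+b$ and let $b\to\infty$. Then $\chi\to\mathbf 1_{z_1\le t_u}$ and $\alpha\to\alpha_0$. Both $\nabla L_{\mathrm{IS}}$ and $\nabla D$ have second coordinate zero. By (2), the second coordinate of $\nabla L_{\mathrm{CLIP}}$ is $\Lambda\mathbb E'[\chi z_1]$, which tends to $-\Lambda\varphi(\Phi^{-1}(\alpha_0))$.

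*Part (c).* For fixed $w$, the function

$$F(A)=A_+\mathbf 1_{w\le u}-A_-\mathbf 1_{w\ge\ell}-\tilde\alpha A$$

has slopes in $\{1-\tilde\alpha,-\tilde\alpha\}$, so it is 1-Lipschitz. By (1) and part (a), the vector to be bounded is $\mathbb E'[z(F(\hat A)-F(\tilde A))]$. Bessel's inequality $|\mathbb E'[zG]|\le\|G\|_2$ finishes the proof. ∎

Exactness extends to regular advantages $\hat A=H(g\cdot z,\xi)$ with $H$ non-decreasing in its first argument. Here $\nabla_z\hat A=H'g$. Equation (2) then gives the identity without remainder, with $\alpha$ replaced by $\mathbb E'[\chi H']/\mathbb E'[H']\in[0,1]$, or by $1$ if the denominator vanishes.

### 3.5 Identity of objectives

For affine advantages, $\alpha$ and $-\beta$ are the partial derivatives of a single function, so no stop-gradient convention is involved.

**Theorem 3 (Value identity).** *Let the covariance be fixed and $\hat A$ affine, and let $y=L_{\mathrm{IS}}-\mathbb E\xi=g\cdot\delta$. There is a continuous function $\Psi$ on $\Omega=\{(y,D):D\ge0,\ y^2\le2|g|^2D\}$, depending only on $|g|$, $\ell$, $u$ and the law of $\xi$, such that*

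$$L_{\mathrm{CLIP}}=\Psi(y,D)\quad\text{for every }\mu'.$$

*In the interior of $\Omega$, $\partial_y\Psi=\alpha$ and $\partial_D\Psi=-\beta$. Moreover, $\Psi(y_1,D_1)\ge\Psi(y_2,D_2)$ whenever $y_1\ge y_2$ and $D_1\le D_2$.*

*Proof.* Let $z_0=\Sigma^{-1/2}(a-\mu)$, so that $\hat A=g\cdot z_0+\xi$ and $w=\exp(\delta\cdot z_0-D)$. Under $\pi$, the pair $(g\cdot z_0,\delta\cdot z_0)$ is centred Gaussian with variances $|g|^2$ and $2D$ and covariance $y$. The law of $(\hat A,w)$ is therefore determined by $(y,D)$, whatever the dimension. So are $L_{\mathrm{CLIP}}$, $\alpha$ and $\beta$.

*Case $g\neq0$.* We may compute in dimension two, with $g=(|g|,0)$ and

$$\delta=\Big(y/|g|,\ \sqrt{2D-y^2/|g|^2}\Big).$$

This map is continuous on $\Omega$ and smooth in its interior. There Theorem 2(a) gives

$$d\Psi=(\alpha g-\beta\delta)\cdot d\delta=\alpha\,dy-\beta\,dD.$$

The open segment between two distinct points of $\Omega$ lies in the interior. Integrating along it proves monotonicity.

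*Case $g=0$.* Now $\Omega$ is a half-line, and $d\Psi/dD=-\beta\le0$ for $D>0$. ∎

**Corollary 4 (Frozen coefficients).** *Consider finitely many states with weights $\omega_s\ge0$, fixed covariances and affine advantages. Let the means be affine in a shared parameter $\theta'$ ranging over a convex set. Every local maximiser $\theta^*$ of $\sum_s\omega_sL_{\mathrm{CLIP},s}$ is a global maximiser of*

$$\sum_s\omega_s\big(\alpha_s^*L_{\mathrm{IS},s}-\beta_s^*D_s\big),$$

*where the constants $\alpha_s^*,\beta_s^*$ are the coefficients of Theorem 2 at $\theta^*$.*

*Proof.* The second objective is a concave quadratic because $\beta_s^*\ge0$. It has the same gradient as the first at $\theta^*$, so it satisfies the first-order optimality condition there. ∎

The sign of the coefficient is what makes this work. Freezing the coefficient of Colletti and Holzinger on a killed sample with $\hat A>0$ and ratio $w^*$ gives $\hat A(w-w^*\log w)$ up to a constant, which is *minimised* at $w^*$.

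### 3.6 Interpretation

The factor $\alpha$ is the mass that the new policy gives to surviving samples. The coefficient $\beta$ is the density of $\log w$ at the two clip boundaries, weighted by the advantage that is cut off there. Both boundaries are hyperplanes normal to $\nabla D$, which is why their effect is a KL penalty.

For pure noise, $\hat A=\xi$, formula (5) becomes

$$\beta(r)=\frac{\varphi(t_u)\,\mathbb E\xi_++\varphi(t_\ell)\,\mathbb E\xi_-}{r}.\tag{7}$$

This special case also follows by differentiating the known formula for the Gaussian hockey-stick divergence (Balle and Wang, 2018). With standard normal noise, $\epsilon=0.2$ and $D=0.02$, we get $\alpha\approx0.84$ and $\beta\approx0.95$.

For non-zero noise, $\beta(r)$ is positive and tends to zero as $r\to0$, so it is not constant. Two states with separate means can therefore require different coefficients. The dependence on the state cannot be removed in general.

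The identity also describes large batches. Take independent samples, finitely many states, regular advantages, and means that are $C^1$ on a compact parameter set. The sample gradient $\chi\hat A\nabla w$ has an integrable envelope and is almost surely continuous at each $\theta'$. These conditions imply that its batch average converges in probability, uniformly in $\theta'$ (Newey and McFadden, 1994, Lemma 2.4). The sampling error in (6) thus vanishes even at the data-dependent iterates of the inner loop.

## 4 Other policy families

### 4.1 Learned variances

Let $\pi\ne\pi'$ be diagonal Gaussians with standard deviations $\sigma_k$ and $\sigma_k'$. Put

$$z_k=\frac{a_k-\mu_k'}{\sigma_k'},\qquad \delta_k=\frac{\sigma_k'(\mu_k'-\mu_k)}{\sigma_k^2},\qquad \kappa_k=\frac{\sigma_k'^2}{\sigma_k^2}-1 .$$

Then $x=\log w$ satisfies $\partial x/\partial z_k=\delta_k+\kappa_kz_k$. Define

$$r_k^2=\delta_k^2+\kappa_k^2,\qquad r^2=\sum_kr_k^2,\qquad \rho=\max_kr_k/r.$$

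An update spread evenly over the coordinates has $\rho=d^{-1/2}$.

A direction $(h,m)$ moves $\mu_k'$ at rate $\sigma_k'h_k$ and $\log\sigma_k'$ at rate $m_k$. We denote the directional derivative by $\partial$. The corresponding score is $\psi=\sum_k[h_kz_k+m_k(z_k^2-1)]$. With $V_k=h_k+m_kz_k$, integration by parts gives

$$\mathbb E'[G\psi]=\mathbb E'[V\cdot\nabla_zG]\quad\text{for regular }G.\tag{8}$$

Unit directions in the Fisher metric have $|h|^2+2|m|^2=1$. Taking suprema over these, set $\|\nabla f\|_*=\sup|\partial f|$ and $\Gamma^2=\sup\mathrm{Var}'(V\cdot\nabla_z\hat A)$. Finally, let

$$M=\|\hat A\|_2+\|\nabla_z\hat A\|_2,\qquad p=\mathbb P'(w\notin[\ell,u]).$$

**Theorem 5 (Learned variances).** *Let $\hat A$ be regular and $\rho\le1/4$, and put $\alpha=\mathbb E'[\chi]$. The coefficient $\beta\ge0$ defined in (11) satisfies*

$$\|\nabla L_{\mathrm{CLIP}}-\alpha\nabla L_{\mathrm{IS}}+\beta\nabla\bar D\|_*\le\sqrt{\alpha(1-\alpha)}\,\Gamma+C\rho Mp^{1/8},\tag{9}$$

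*where $C$ is an absolute constant. No choice of coefficients improves the order in $\rho$ of (9). If $r\le1$, the bound also holds with $D$ in place of $\bar D$.*

*Proof.* Gradients of random variables are taken in $z$, and $C$ denotes absolute constants.

*Step 1: a negative moment.* Let $X=|\nabla x|^2=\sum_k(\delta_k+\kappa_kz_k)^2$. For $t>0$,

$$\mathbb E'e^{-tX}=\prod_k\frac{\exp\!\big(-t\delta_k^2/(1+2t\kappa_k^2)\big)}{\sqrt{1+2t\kappa_k^2}}\le\prod_k(1+2tr_k^2)^{-1/2}\le(1+tr^2/8)^{-8}.$$

The first inequality uses $1+s\le e^s$. The second uses concavity of the logarithm and $r_k^2\le r^2/16$. Hence

$$\mathbb E'X^{-4}=\frac16\int_0^\infty t^3\,\mathbb E'e^{-tX}\,dt\le Cr^{-8}.$$

*Step 2: boundary terms.* Let $H_j$ be smooth and non-decreasing, equal to $0$ below $-1/j$ and to $1$ above $1/j$. For regular $G$ and $\eta>0$, put $N=G\nabla x/(X+\eta)$. Integration by parts gives

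$$\mathbb E'\Big[GH_j'(x-\log c)\frac{X}{X+\eta}\Big]=\mathbb E'\big[H_j(x-\log c)\,(z\cdot N-\operatorname{div}N)\big].$$

With $W=\sum_k[\delta_kz_k+\kappa_k(z_k^2-1)]$, we have

$$z\cdot N-\operatorname{div}N=\frac{GW-\nabla G\cdot\nabla x}{X+\eta}+\frac{2G\sum_k\kappa_k(\delta_k+\kappa_kz_k)^2}{(X+\eta)^2}.$$

Its absolute value is at most

$$S(G)=\frac{|G|(|W|+2r)}{X}+\frac{|\nabla G|}{\sqrt X},$$

which is integrable by Step 1. Let $\eta\to0$ and then $j\to\infty$. Since $x$ is a non-constant polynomial, it has no atoms, and dominated convergence shows that

$$B_c(G)=\lim_j\mathbb E'[GH_j'(x-\log c)]$$

exists. It is linear in $G$ and non-negative for $G\ge0$. The same calculation applies with $H_j-1$ in place of $H_j$. Using $H_j$ for $c=u$ and $H_j-1$ for $c=\ell$, we obtain

$$|B_c(G)|\le\mathbb E'[\mathbf 1_{w\notin[\ell,u]}S(G)],\qquad c\in\{\ell,u\}.\tag{10}$$

Define

$$\beta=B_u(\hat A_+)+B_\ell(\hat A_-)\ge0.\tag{11}$$

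This agrees with (5) when $\kappa=0$.

*Step 3: the decomposition.* By (8), $\partial L_{\mathrm{IS}}=\mathbb E'[V\cdot\nabla\hat A]$ and

$$\partial\bar D=\mathbb E'[x\psi]=\mathbb E'[V\cdot\nabla x]=h\cdot\delta+m\cdot\kappa.$$

Thus $V\cdot\nabla x=\partial\bar D+Y$, where

$$Y=\sum_k\big[(h_k\kappa_k+m_k\delta_k)z_k+m_k\kappa_k(z_k^2-1)\big].$$

Apply (8) to $G=\hat A_+(1-H_j(x-\log u))-\hat A_-H_j(x-\log\ell)$ and let $j\to\infty$. By (1),

$$\partial L_{\mathrm{CLIP}}=\mathbb E'[\chi V\cdot\nabla\hat A]-B_u(\hat A_+V\cdot\nabla x)-B_\ell(\hat A_-V\cdot\nabla x).$$

Consequently

$$\partial L_{\mathrm{CLIP}}-\alpha\,\partial L_{\mathrm{IS}}+\beta\,\partial\bar D=\mathrm{Cov}'(\chi,V\cdot\nabla\hat A)-B_u(\hat A_+Y)-B_\ell(\hat A_-Y).$$

For a unit direction, the covariance is at most $\sqrt{\alpha(1-\alpha)}\,\Gamma$ in absolute value.

*Step 4: the remainder.* Orthogonality of the Hermite polynomials gives

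$$\|Y\|_2^2\le\sum_k(h_k^2+3m_k^2)r_k^2\le\tfrac32\rho^2r^2,\qquad \|\nabla Y\|_2^2\le2\|Y\|_2^2,\qquad \|W\|_2^2\le2r^2 .$$

A Gaussian polynomial $P$ of degree at most two satisfies $\|P\|_q\le(q-1)\|P\|_2$ for $q\ge2$ (Janson, 1997, Theorem 5.10). Apply this to $Y$, to $W$, and to each coordinate of $\nabla Y$, combining the coordinates by Minkowski's inequality. We get $\|Y\|_{16}+\|\nabla Y\|_4\le C\rho r$ and $\|W\|_{16}\le Cr$. Now

$$S(\hat A_\pm Y)\le\frac{|\hat A||Y|(|W|+2r)}{X}+\frac{|\nabla\hat A||Y|+|\hat A||\nabla Y|}{\sqrt X}.$$

Insert this in (10) and apply Hölder's inequality, with exponent $8$ on the indicator. Use exponents $(2,16,16,4)$ on the factors of the first term and $(2,4,8)$ on those of the other two. This gives $|B_c(\hat A_\pm Y)|\le C\rho Mp^{1/8}$ and proves (9). The same calculation with $1$ in place of $Y$ gives $\beta\le CMp^{1/8}/r$.

*Step 5: the other direction of KL.* Under $\pi$, the variable $z_k$ has mean $-\delta_k/(1+\kappa_k)$ and variance $1/(1+\kappa_k)$. Hence

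$$\partial D=-\mathbb E\psi=\sum_k\Big[\frac{h_k\delta_k+m_k\kappa_k}{1+\kappa_k}-\frac{m_k\delta_k^2}{(1+\kappa_k)^2}\Big].$$

If $r\le1$ then $|\kappa_k|\le1/4$, so

$$|\partial D-\partial\bar D|\le C\sum_k(|h_k|+|m_k|)r_k^2\le C\rho r^2.$$

Multiplied by $\beta$, this is at most $C\rho Mp^{1/8}$.

*Step 6: optimality.* Take $\kappa=0$, $\delta_k=r/\sqrt d$ and $\hat A\equiv1$, with $r$ fixed so that $t_u\ne0$. Then $\Gamma=0$, $M=1$, $\rho=d^{-1/2}$, and $p$ does not depend on $d$. In the unit direction $h=0$, $m_k=(2d)^{-1/2}$, we have $\partial L_{\mathrm{IS}}=\partial\bar D=0$. However,

$$\partial L_{\mathrm{CLIP}}=\frac{\mathbb E'[(|z|^2-d)\mathbf 1_{e\cdot z\le t_u}]}{\sqrt{2d}}=-\frac{t_u\varphi(t_u)}{\sqrt2}\,\rho .\qquad∎$$

In the setting of Theorem 2(b), the Gaussian Poincaré inequality $\mathrm{Var}'f\le\mathbb E'|\nabla_zf|^2$ gives

$$\Gamma\le\Lambda+\max_k\|\partial A/\partial z_k\|_2.$$

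The whole error in (9) is therefore $O(d^{-1/2})$ when $M$ is bounded and these two terms and $\rho$ are $O(d^{-1/2})$. By comparison, the penalty gradient given by (7) has norm $r\beta(r)$ in every dimension.

### 4.2 Only Gaussian families admit the exact identity

Consider an exponential family

$$\pi_\theta(da)=\exp(\theta\cdot T(a)-Z(\theta))\,\nu(da)$$

on a non-empty open set $\Theta\subseteq\mathbb R^d$, with $Z$ finite and $\nabla^2Z$ positive definite. We isolate the clip by using a random advantage, as Park et al. (2025) do in their study of entropy.

Let $\hat A=\pm1$ be a fair coin independent of the action, and let the clip range be $[1-\epsilon,1+\epsilon]$. Then

$$L_{\mathrm{IS}}\equiv0,\qquad L_{\mathrm{CLIP}}=-\tfrac12\mathbb E(|w-1|-\epsilon)_+.$$

An exact per-state identity thus says that $\nabla L_{\mathrm{CLIP}}$ is a multiple of the KL gradient.

**Theorem 6 (Converse).** *For $d\ge2$, the following are equivalent.*

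1. *For all $\theta,\theta'\in\Theta$ and all $\epsilon\in(0,1)$ with $\mathbb P'(|w-1|=\epsilon)=0$, the vector $\nabla L_{\mathrm{CLIP}}$ is a real multiple of $\nabla D$.*
2. *The statistic $T$ is Gaussian under every $\pi_\theta$, with covariance independent of $\theta$.*

*The same equivalence holds with $\bar D$ in place of $D$.*

*Proof.* *(2) implies (1).* The ratio depends on the action only through $T$, whose mean is an invertible affine function of the parameter. Apply Theorem 2(a) to $T$ with $g=0$.

*(1) implies (2).* Fix $\theta$ and write $\theta'=\theta+\eta$. For all but countably many $\epsilon$,

$$-2\nabla L_{\mathrm{CLIP}}=\mathbb E\big[\operatorname{sign}(w-1)\mathbf 1_{|w-1|>\epsilon}\nabla w\big].$$

Integrating over $\epsilon\in(0,1)$ and using $\mathbb E\nabla w=0$, we find that

$$J=\mathbb E[\min(w-1,1)\nabla w]=\tfrac12\nabla\mathbb E[w^2]-\mathbb E[(w-2)_+\nabla w]$$

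is a multiple of the KL gradient.

We expand as $\eta\to0$. Since $(w-2)_+\le|w-1|^3$ and $T$ has exponential moments near zero, the last expectation is $O(|\eta|^3)$. Also

$$\mathbb E[w^2]=\exp\big(Z(\theta+2\eta)-2Z(\theta+\eta)+Z(\theta)\big).$$

Let $Z_2$ and $Z_3$ be the second and third derivatives of $Z$ at $\theta$. Up to errors $O(|\eta|^3)$,

$$\begin{aligned}
J&=Z_2\eta+\tfrac32Z_3[\eta,\eta],\\
\nabla D=\nabla Z(\theta+\eta)-\nabla Z(\theta)&=Z_2\eta+\tfrac12Z_3[\eta,\eta],\\
\nabla\bar D=\nabla^2Z(\theta+\eta)\,\eta&=Z_2\eta+Z_3[\eta,\eta].
\end{aligned}$$

Put $\eta=\tau h$. For either divergence, the exterior product of $J$ with its gradient vanishes. The coefficient of $\tau^3$ gives

$$Z_2h\wedge Z_3[h,h]=0\quad\text{for every }h.$$

The gradient of the cubic form $Z_3[h,h,h]$ is therefore normal to the ellipsoid $h^\top Z_2h=1$ at every point of it. Since $d\ge2$, the ellipsoid is connected, so the form is constant on it. The form is odd, so the constant is zero.

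Thus $\nabla^3Z=0$ throughout $\Theta$. The cumulant generating function $Z(\theta+\eta)-Z(\theta)$ is quadratic near $\eta=0$, so $T$ is Gaussian. Exponential tilting of a Gaussian preserves its covariance. ∎

The exact identity therefore fails for Beta policies, for Gaussians with learned variance, and for softmax policies with at least three actions.

For softmax policies the failure can be almost total at any fixed $\epsilon$. Let $0<q<1/5$ and take

$$\pi=\Big(q,\frac{1-q}2,\frac{1-q}2\Big),\qquad w=\Big(1+2\epsilon,\ c+\frac\epsilon2,\ c-\frac\epsilon2\Big),\qquad c=1-\frac{2\epsilon q}{1-q}.$$

Only the first action lies outside the clip range, so

$$\nabla L_{\mathrm{CLIP}}=-\tfrac12\mathbb E'[\mathbf 1_{a=1}\psi],\qquad \nabla D=-\mathbb E'[\psi/w].$$

Softmax scores span all centred functions of the action. The Fisher cosine between these gradients is therefore the correlation of $\mathbf 1_{a=1}$ and $1/w$ under $\pi'$. As $q\to0$, their covariance is $O(q)$ and their variances have orders $q$ and $1$. The cosine is $O(\sqrt q)$, so the gradients become orthogonal.

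## 5 Discussion

Colletti and Holzinger (2026) note that a scalar coefficient cannot reproduce the clip sample by sample. Theorems 2 and 3 show that, for Gaussian policies and affine advantages, this obstruction disappears on averaging over actions. In that setting the expected PPO-Clip update differs from PPO-KL only in adapting its step length and penalty to each state. Theorem 6 shows that the obstruction survives averaging in every other exponential family with at least two parameters.

The results differ in scope. Theorem 1 is exact on every batch, whereas the per-state results concern expected surrogates. Exactness in Theorem 2 requires structure in the advantage, as the example in part (b) shows. Theorem 5 is a high-dimensional statement: its hypothesis forces $d\ge16$, and we have not optimised its constant. We make no claim about benchmark performance.

## 6 Future work

**State-adaptive penalties.** The coefficient (7) needs only the analytic KL and two moments of the advantage. Training with it would test how much of the empirical advantage of clipping comes from adaptation across states.

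**Sequence-level ratios.** A sequence log-ratio is a sum of many token contributions. It is open whether an analogue of Theorem 5 holds for such sums, despite the failure of the identity for a single softmax.
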